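# Inequivalence in Linear Fractional Programming on Unbounded Regions

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

A linear fractional problem asks for the supremum of a ratio of affine functions over a polyhedron. There are two classical simplex methods for it. Martos [16] moves from a vertex to a better adjacent one, while Charnes-Cooper [7] first transform the problem into a linear one. Wagner-Yuan [20] proved that on a compact region the two methods visit corresponding vertices. Mond [18] showed that the method of Isbell-Marlow [11] is not equivalent to them.

Cambini-Martein [6] studied unbounded regions, where Martos procedure may leave along a ray with the wrong limit. They restored both correctness and equivalence by prescribing the starting vertex and the entering variable, so that only optimal level solutions are visited.

It remains to understand how much of this prescription is necessary. By a theorem of Kalai, the Charnes-Cooper problem always has a monotone path of quasi-polynomial length from a given vertex to the optimum. One might hope that a good choice of pivots gives Martos procedure a comparable path, at least when it can reach the optimum at all. We will show that this is false. With $n$ denoting the number of variables, the results are the following.

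- There are nondegenerate problems on unbounded regions in which the optimum is attained and every other vertex has a better neighbour, but the only improving path from a certain vertex has more than $2^{n/40}$ edges. From that vertex **every pivot rule is exponential**. The bound persists if worsening pivots are allowed, provided the objective never falls below its starting value (Theorem 4.1).
- It is PSPACE-complete to decide whether improving pivots can lead from a given vertex to the optimum (Theorem 4.2).
- From a basic optimal level solution, on the contrary, an attained optimum can be reached by a path of quasi-polynomial length which never falls below its starting value (Theorem 5.1).
- From the starting vertex of [6], exponentially many pivots are still needed by every improving rule based on reduced costs, even a randomized one with unlimited memory. On the examples, whose supremum is not attained, every such rule which always succeeds is equivalent to the Cambini-Martein algorithm (Theorem 5.2).

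Earlier superpolynomial bounds for the simplex method, starting with Klee-Minty [14], concern particular rules or classes of rules; see [8] for a recent framework. Black-Xue [5] obtain an exponential bound for all shadow paths. Black [3] obtains a bound for all monotone paths which is exponential in the dimension, on polytopes which necessarily have superpolynomially many facets. PSPACE-completeness is known for following specified rules [1], [9], and NP-hardness for finding shortest monotone paths [4]. The bound of Theorem 4.1 holds for all rules and is exponential in the number of facets, which Kalai's theorem excludes for a linear objective. We know of no earlier bound of this kind for ratios.

Several ingredients are borrowed. A counter whose digits reverse one another goes back to [14], and its version with polygons is in Amenta-Ziegler [2]. Sending a facet to infinity is a device of Klee-Walkup [15]. Our gates adapt the usual exact penalty for complementarity constraints. Bounds valid for all rules are familiar in combinatorial local search [19].

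## § 2. Improving paths

We consider the problem

$$P:\quad L=\sup_{x\in R}f(x),\qquad f(x)=\frac{cx+c_0}{dx+d_0},\qquad R=\{x\in\mathbb R^n: Ax=b,\ x\ge0\},$$

whose denominator is positive on $R$. Let $k=\dim R$. The problem is *nondegenerate* if exactly $k$ variables vanish at each vertex.

A *path* is a sequence of adjacent vertices, and its *length* is its number of edges. A *better neighbour* of a vertex is an adjacent vertex with a larger objective value. A path is *improving* if each step goes to a better neighbour. On a nondegenerate problem Martos procedure traces an improving path, whatever rule selects the entering variable. We allow the procedure to ignore improving rays, since this can only help it to reach the optimum.

The substitution $t=1/(dx+d_0)$, $y=tx$ gives the Charnes-Cooper problem

$$P_L:\quad \sup\{cy+c_0t:\ Ay=bt,\ dy+d_0t=1,\ y\ge0,\ t\ge0\}.$$

The following result applies to $P_L$.

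**Theorem 2.1** (Kalai [12]; see also [13] and [21, Theorem 3.10]). Let a linear function attain its maximum on a pointed polyhedron of dimension at most $k$, $k\ge2$, with at most $n+1$ facets. Then every vertex is joined to any prescribed optimal vertex by a path of length $n^{O(\log k)}$ along which the function does not decrease.

The theorem is usually stated for a generic function. The form above follows by a small perturbation in favour of the prescribed vertex.

We will build $P_L$ first and recover $P$ from it.

**Lemma 2.1.** Let $T=\{w\in\mathbb R^k: y_1(w)\ge0,\dots,y_n(w)\ge0,\ t(w)\ge0\}$ be a full-dimensional polytope, where the $y_j$ and $t\not\equiv0$ are affine, and let $g$ be affine. Then $x=y(w)/t(w)$ maps $T\cap\{t>0\}$ bijectively onto the region $R$ of a problem $P$ with $f(x)=g(w)$. The faces of $R$ correspond to the faces of $T$ not contained in $\{t=0\}$. For rational data, $P$ can be computed in polynomial time.

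*Proof:* Since $T$ is bounded, $w\mapsto(y(w),t(w))$ is injective and its image does not contain the origin. Write the linear span of the image as $\{Ay=bt\}$. Choose linear forms $dy+d_0t$ and $cy+c_0t$ which equal $1$ and $g$ on the image. The first form is positive on every nonzero nonnegative vector of the span, for otherwise $T$ would have a recession direction. So $T$ and $R$ are the sections of one cone by $dy+d_0t=1$ and by $t=1$, and the assertions follow. ∎

Thus the paths of $R$ are the paths of $T$ which avoid $t=0$. An edge of $T$ with exactly one end on $t=0$ becomes a ray of $R$.

## § 3. Forced pivots

In this section we construct problems on which Martos procedure has no choice, and must simulate a prescribed finite system.

Let $Q$ be a simple full-dimensional polytope with integer vertices, and let $\psi_0$ be affine. We are given $p$ *gates*, each of which is a nonempty finite list of *terms*. A term $\tau$ is a pair $(\ell_\tau,\psi_\tau)$ of affine functions, where $\ell_\tau$ has integer coefficients and is nonnegative on $Q$. We say that $\tau$ *vanishes* at $u$ if $\ell_\tau(u)=0$.

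A *selection* $\sigma$ consists of one term from each gate. We set

$$\Lambda_\sigma=\sum_{\tau\in\sigma}\ell_\tau,\qquad \Psi_\sigma=\psi_0+\sum_{\tau\in\sigma}\psi_\tau .$$

Let the integer $B\ge1$ bound all the functions $\ell_\tau$, $|\psi_\tau|$, $|\Psi_\sigma|$ on $Q$. Put $M=32B^2$ and $a_\tau=\psi_\tau-M\ell_\tau$, and define

$$E=\{(u,\eta)\in Q\times\mathbb R^p:\ \eta_i\ge a_\tau(u)\text{ for each }i\text{ and each }\tau\text{ in gate }i\},\qquad g=\psi_0(u)+\sum_i\eta_i .$$

A term is *tight* where its inequality is an equality. Where a whole selection $\sigma$ is tight we have

$$g=\Psi_\sigma-M\Lambda_\sigma. \tag{3.1}$$

The *lift* $\hat u$ is the point of $E$ over $u$ at which every gate has a tight term. On each bounded edge of $E$ some selection is tight, so the edge consists of lifts. Along an unbounded edge $u$ is constant, and we call such an edge *vertical*.

A vertex $v$ of $Q$ is *regular* if every gate has a term vanishing at $v$, and among these terms exactly one has the largest $\psi_\tau(v)$. The terms so chosen are *active*, and they form a selection $\sigma(v)$. Since $M>2B$, they are the only tight terms at $\hat v$.

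An edge $v\to v'$ between regular vertices is *forced* if the following conditions hold.

- **(F1)** The zero set of $\Lambda_{\sigma(v)}$ in $Q$ is the segment $[v,v']$.
- **(F2)** $\Psi_{\sigma(v)}(v')>\Psi_{\sigma(v)}(v)$.
- **(F3)** Either $\sigma(v')=\sigma(v)$, or a single term $\tau$ is replaced by a term $\tau'$. In the second case $\ell_{\tau'}(v)>0$, and no third term of their gate vanishes at $v'$.

**Lemma 3.1.** If $v\to v'$ is forced, then $\hat v$ has exactly one better neighbour in $E$ with respect to $g$. If $\sigma(v')=\sigma(v)$, it is $\hat v'$. Otherwise it is the lift of an interior point of $[v,v']$, and its own only better neighbour is $\hat v'$.

*Proof:* Let $\sigma=\sigma(v)$. The vertex $\hat v$ is simple. It has $p$ vertical edges, and one edge over the direction $v''-v$ for each neighbour $v''$ of $v$ in $Q$. By (3.1), $g$ changes along the latter at the rate

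$$\Psi_\sigma(v'')-\Psi_\sigma(v)-M\Lambda_\sigma(v'').$$

This is positive for $v''=v'$. For $v''\ne v'$ it is at most $2B-M<0$, by (F1) and integrality.

A term which is active at both ends is the only tight term of its gate over the whole segment. This settles the case $\sigma(v')=\sigma$.

In the other case every third term of the changing gate lies below $a_\tau$ at both ends, hence on the whole segment. The function $\Delta=a_{\tau'}-a_\tau$ satisfies

$$\Delta(v)\le 2B-M\le -M/2,\qquad \Delta(v')>0,\qquad |\Delta|\le 2B+MB\ \text{ on }Q .$$

So the improving edge ends at $\hat u$, where $u$ is the zero of $\Delta$ on the segment. The vertex $\hat u$ is simple, and its edges are of three kinds.

- Releasing a term of another gate gives a vertical edge.
- Releasing $\tau'$ leads back to $\hat v$. Releasing $\tau$ leads to $\hat v'$, and $g$ increases because $\Psi_\sigma$ and $\Delta$ both do.
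- Releasing a facet of $Q$ gives an edge over a direction $(v''-v)+\alpha(v'-v)$, where $v''\neq v'$ is a neighbour of $v$. Since $\Delta$ stays constant, $|\alpha|\le(4B+2MB)/(M/2)\le5B$. By (3.1) the rate of $g$ is at most $2B+10B^2-M<0$. ∎

We now describe the systems to be simulated. There are $p$ *wheels*. Wheel $i$ has a *size* $q_i\ge1$ and a *position* $z_i\in\{0,\dots,2q_i-1\}$. It *advances* from $j$ to $j+1$ modulo $2q_i$. The advance is *rising* if $j<q_i$, and *falling* otherwise. Each wheel $i<p$ has a *parent* $i^+\in\{i+1,\dots,p\}$. Wheel $p$ has a fictitious parent which stays at position $0$.

A *condition* prescribes the positions of some wheels. Each wheel has a nonempty list of *rest conditions* and a list of *rules*. All of these are conditions which prescribe at least the position of that wheel. A configuration $z$ is *admissible* if every wheel has a rest condition holding at $z$.

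These data form a *wheel system* if, for every admissible $z$:

- **(W1)** exactly one rest condition of each wheel holds, and at most one rule of the whole system holds;
- **(W2)** if a rule of wheel $i$ holds, then the advance of $i$ is rising iff $z_{i^+}$ is even, the advance produces an admissible configuration, and the rest conditions of the other wheels which hold at $z$ do not involve wheel $i$.

The *run* from $z$ repeatedly advances the wheel whose rule holds, and stops when no rule holds.

We represent wheel $i$ by the convex polygon $\Pi_i$ with vertices

$$\omega_{\pm l}=\big(l,\ \pm l(2q_i-l)\big),\qquad 0\le l\le2q_i,$$

the indices being taken modulo $4q_i$. Position $j$ is the vertex $\omega_{2j}$. Let $h_i$ be the abscissa. An advance crosses two sides, and on each of them $h_i$ changes by $+1$ if the advance is rising and by $-1$ if it is falling.

Let $e_{i,l}$ be an integer affine function, nonnegative on $\Pi_i$, which vanishes exactly on the side $[\omega_l,\omega_{l+1}]$. Then $\nu_{i,l}=e_{i,l-1}+e_{i,l}$ vanishes only at $\omega_l$. We take

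$$Q=\Pi_1\times\dots\times\Pi_p\times[0,1]$$

and call the last coordinate $s$. For a condition $C$ of wheel $i$, let $[C]$ be the sum of the functions $\nu_{m,2j}$ over its prescriptions $z_m=j$ with $m\neq i$. Define

$$W_i=7+4\sum_{m:\,m^+=i}q_mW_m,\qquad \varphi_{i,j}=(-1)^j\sum_{m:\,m^+=i}W_mh_m,\qquad \psi_0=W_ph_p-s .$$

On $Q$ we have

$$|\varphi_{i,j+1}-\varphi_{i,j}|\le W_i-7. \tag{3.2}$$

Gate $i$ has one term for each rest condition $C$ of wheel $i$, and three terms for each rule $r$ of wheel $i$. In the table, $j$ is the position prescribed to wheel $i$, and $\theta$ is the affine function of $h_i$ equal to $0$ at $\omega_{2j+1}$ and to $1$ at $\omega_{2j+2}$.

| term | $\ell$ | $\psi$ |
|---|---|---|
| rest term of $C$ | $\nu_{i,2j}+[C]$ | $\varphi_{i,j}$ |
| $r_1$ | $e_{i,2j}+s+[r]$ | $\varphi_{i,j}+1$ |
| $r_2$ | $\nu_{i,2j+1}+[r]$ | $\varphi_{i,j}+2+2s$ |
| $r_3$ | $e_{i,2j+1}+1-s+[r]$ | $\varphi_{i,j}+5-(W_i-1)\theta$ |

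We allow a constant of absolute value less than $1/4$ to be added to each $\psi_\tau$, and we choose $B$ large enough for all such constants. They will be used only to remove degeneracy.

Let a rule $r$ of wheel $i$ take $z$ to $z'$. We write $z^r$ for the intermediate state, in which wheel $i$ is at $\omega_{2z_i+1}$.

**Lemma 3.2.** For every admissible $z$ the edge $(z,1)\to(z,0)$ is forced. If no rule holds at $z$, its two ends have the same active terms. If a rule $r$ takes $z$ to $z'$, then all four edges

$$(z,1)\to(z,0)\to(z^r,0)\to(z^r,1)\to(z',1) \tag{3.3}$$

are forced, and each of them changes one active term.

*Proof:* All the comparisons between terms made below have a margin of at least $1$, so we may ignore the added constants.

Suppose that a term of type $r_3$ and a rest term of the same gate $m$ vanish at the same point. If the rule starts from position $j$, then the wheel is at $\omega_{2j+2}$. There the first term has $\psi=\varphi_{m,j}+6-W_m\le\varphi_{m,j+1}-1$, by (3.2). So the rest term prevails.

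At $(z,1)$ the vanishing terms are the rest terms of $z$ and possibly some terms of type $r_3$. Hence the rest terms are active. At $(z,0)$ the vanishing terms are the rest terms of $z$, together with $r_1$ if a rule $r$ holds. The rest terms fix all the wheels and leave $s$ free, and $\Psi$ gains $1$ when $s$ goes from $1$ to $0$. This settles the case where no rule holds.

Now let a rule $r$ of wheel $i$ hold, and consider a gate $m\ne i$. By (W2) its rest term at $z$ vanishes along the whole of (3.3). A term of this gate which vanishes at $(z^r,s)$ cannot involve wheel $i$, so it also vanishes at $(z,s)$. Therefore the same rest term is active in gate $m$ at all five vertices.

For gate $i$, (W1) gives the following table. The last column is the gain of $\Psi_{\sigma(v)}$ along the next edge.

| $v$ | vanishing terms | active term | gain |
|---|---|---|---|
| $(z,1)$ | rest term of $z$, possibly terms of type $r_3$ | rest term | $1$ |
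| $(z,0)$ | rest term of $z$, $r_1$ | $r_1$ | $W_i$ |
| $(z^r,0)$ | $r_1,\ r_2$ | $r_2$ | $2-1$ |
| $(z^r,1)$ | $r_2,\ r_3$ | $r_3$ | $W_i-(W_i-1)$ |
| $(z',1)$ | $r_3$, rest term of $z'$ | rest term | |

The contribution $W_i$ comes from the rest term of the parent, or from $\psi_0$ if $i=p$. Its sign is positive by (W2). So (F2) holds.

In each of the first four rows the other gates fix all wheels but $i$, and the active term of gate $i$ confines wheel $i$ and $s$ to the next edge. This is (F1). Finally, each new active term does not vanish at the preceding vertex, and exactly two terms of gate $i$ vanish in each of the last four rows. This is (F3). ∎

Since $g$ increases along forced edges, every run from an admissible configuration is finite. It remains to put an optimal solution at the end of the run.

**Theorem 3.1.** Let a wheel system be given, together with an admissible configuration $z^*$ at which no rule holds. There is a nondegenerate problem $P$ of dimension $3p+1$, with

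$$n=4+4\sum_iq_i+\#\{\text{rest conditions}\}+3\,\#\{\text{rules}\}$$

variables and a unique optimal solution, in which each admissible $z$ has a vertex $x(z)$ with the following properties.

i) There is exactly one maximal improving path from $x(z)$.

ii) This path ends at the optimal solution iff the run from $z$ ends at $z^*$. In that case it has length $8N+2$, where $N$ is the number of advances in the run.

The problem and $x(z)$ can be computed in time polynomial in $n$.

*Proof:* Let $v^*=(z^*,0)$, with active terms $\tau_1^*,\dots,\tau_p^*$. Put

$$\rho_0=s+\sum_i\nu_{i,2z_i^*},\qquad \rho=\rho_0+\sum_{i\ge2}\big(\eta_i-a_{\tau_i^*}(u)\big).$$

We take $B$ large enough to bound $\rho_0$ on $Q$ as well. The function $\rho_0$ vanishes at $v^*$ and is at least $1$ at the other vertices of $Q$. On $E$ we have $\rho\ge\rho_0\ge0$, and $\rho$ vanishes exactly on the ray from $\hat v^*$ in the direction of $\eta_1$.

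Let $T$ be the polytope obtained from $E$ by adding the inequalities

$$g+\rho_0\ge-K_1,\qquad g+\rho\le K_2,\qquad t:=K_2+\delta-g-3\rho\ge0 . \tag{3.4}$$

We call the faces defined by the first two the *floor* and the *cap*. Here $M/4<K_1<M/4+1$ and $1/2<\delta<1$. The constant $K_2$ is so large that

$$g+3\rho<K_2-2\quad\text{at all lifts and at all points of }E\text{ with }g\le0. \tag{3.5}$$

These points form a bounded set, and a value $K_2$ of polynomial length suffices. By (3.5), lifts and points of the floor are off the cap and have $t>0$. Moreover

$$t=(K_2-g-\rho)+\delta-2\rho. \tag{3.6}$$

The constant terms of all the inequalities other than those of $Q$ can be varied independently in an open set. Since $Q$ is simple, the usual lexicographic perturbation fixes them, with polynomial length, so that exactly $3p+1$ inequalities are tight at each vertex of $T$. Let $P$ be given by Lemma 2.1, and let $x(z)$ correspond to the lift of $(z,1)$.

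On $T$ we have $g\le K_2-\rho$. So the unique maximizer of $g$ is the point $w^*$ with $\rho=0$ and $g=K_2$. It has $t=\delta>0$, and it gives the unique optimal solution of $P$.

Suppose that the run from $z$ has $N$ advances and ends at $\bar z$. Lemmas 3.1 and 3.2 give an improving path of $E$ with $8N+1$ edges, from the lift of $(z,1)$ to the lift of $(\bar z,0)$. At its vertices there are no other better neighbours in $E$. For the last vertex this follows from (3.1), because its active selection vanishes only on the edge just traversed.

Along this path $g\ge-B>-K_1$, so the path satisfies (3.4) strictly. We only have to see where the vertical edges at its vertices end in $T$.

At each vertex of the path other than $\hat v^*$ we have $\rho_0\ge1$, since the last edge has no intermediate vertex. By (3.6), the vertical edges from such a vertex reach $t=0$ before the cap. They are therefore rays of $R$.

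At $\hat v^*$ the edge in the direction of $\eta_1$ ends at $w^*$. Along any other vertical edge, $g$ and $\rho$ increase at the same rate. By (3.5) we have $\rho>1/2$ when $t$ reaches $0$, so by (3.6) the cap has not been met. These edges are rays of $R$ too. This proves i) and ii). ∎

## § 4. On the inequivalence

We apply Theorem 3.1 to the following *counter*. Let $i^+=i+1$. The *arc* of wheel $i$ is the sequence of positions

$$0,1,\dots,q_i\quad\text{if }z_{i+1}\text{ is even},\qquad\quad q_i,\dots,2q_i-1,0\quad\text{if }z_{i+1}\text{ is odd}.$$

The wheel is *finished* when it is at the end of its arc.

The rest conditions of wheel $i$ are $\{z_i=0\}$, $\{z_i=q_i\}$, and $\{z_i=j,\ z_{i+1}=j'\}$ for every $j'$ and every interior position $j$ of the corresponding arc. So a configuration is admissible iff every wheel is on its arc.

The rules of wheel $i$ are

$$\{z_i=j,\ z_{i+1}=j',\ \text{wheels }1,\dots,i-1\text{ are finished}\},$$

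for every $j'$ and every position $j$ of the corresponding arc except the last. These are conditions, since $j$ determines the finished positions of all the lower wheels. For $i=p$ only $j'=0$ occurs, and this prescription is omitted.

At an admissible configuration, the only rule which can hold belongs to the lowest unfinished wheel. The wheel just below it, if any, is at an end of its arc, so its rest condition involves no other wheel and remains true after the advance. Hence (W1) and (W2) hold.

Every run ends at the unique configuration $z^*$ in which all wheels are finished. In the run from $z=0$, wheel $p$ advances $q_p$ times. Each advance of wheel $i+1$ puts wheel $i$ at the start of its new arc, and is followed by $q_i$ advances of wheel $i$ before wheel $i+1$ moves again or the run ends. Therefore

$$\text{wheel }1\text{ advances at least }q_1q_2\cdots q_p\text{ times.} \tag{4.1}$$

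**Theorem 4.1.** For all integers $p\ge1$ and $q\ge2$ there is a nondegenerate problem $P$ on an unbounded region of dimension $3p+1$, with $n\le10pq^2$ variables and rational data of length polynomial in $n$, which has a vertex $x^0$ such that i), ii) and iii) hold.

i) $P$ has a unique optimal solution $x^*$, and every other vertex has a better neighbour.

ii) There is exactly one improving path from $x^0$ to $x^*$, and its length exceeds $8q^p$.

iii) Every path from $x^0$ to $x^*$ on which $f\ge f(x^0)$ has length greater than $4q^p$.

*Proof:* Apply Theorem 3.1 to the counter with all sizes equal to $q$, and let $x^0=x(0)$. A wheel $i<p$ has $2+2q(q-1)$ rest conditions and $2q^2$ rules, so it contributes $8q^2+2q+2\le10q^2$ variables. Wheel $p$ and the four remaining variables contribute $8q+5\le10q^2$. By (4.1) the run has $N\ge q^p$ advances, which gives ii).

For the other two assertions we need two facts. First, (3.1) and the floor inequality show that at every point of $T$ where a selection $\sigma$ is tight,

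$$\Lambda_\sigma\le(2B+K_1)/M<1/2. \tag{4.2}$$

Second, let $Z$ be the graph formed by all the forced edges of Lemma 3.2. Every vertex of $Z$ except $v^*$ has exactly one outgoing edge, and there is no directed cycle. So $Z$ is a tree, in which $v^0=(0,1)$ is at distance $4N+1$ from $v^*$. We claim that

$$\text{every nonempty zero set of a function }\Lambda_\sigma\text{ in }Q\text{ is an edge or a vertex of }Z. \tag{4.3}$$

If $\sigma$ consists of rest terms, the zero set is the edge from $(z,1)$ to $(z,0)$ for an admissible $z$. Otherwise let $i$ be the highest gate in which $\sigma$ has a term of a rule $r$. The rule fixes the lower wheels, and the rest terms fix the higher ones. Put wheel $i$ at the position prescribed by $r$. In the resulting configuration every wheel is on its arc and $r$ holds. The zero set is then a face of one of the last three edges of (3.3). This proves (4.3).

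*Proof of iii).* Regard the path as a path of $T$ with $t>0$. On it $g\ge-B$, so it avoids the floor. Let $w^0,\dots,w^l$ be its vertices before the first one on the cap. They are vertices of $E$, joined by bounded edges of $E$.

By (3.5), the edge from $w^l$ to the cap is vertical. At its end $t>0$, so (3.6) gives $\rho<1/2$. Hence $\rho_0<1/2$ at $w^l$, and in particular $l\ge1$.

Choose selections $\sigma_1,\dots,\sigma_l$ which are tight on the successive edges. By (4.2), $\Lambda_{\sigma_1}(v^0)=0$. Also by (4.2), each of the functions

$$\Lambda_{\sigma_1}+\Lambda_{\sigma_2},\quad\dots,\quad\Lambda_{\sigma_{l-1}}+\Lambda_{\sigma_l},\quad\Lambda_{\sigma_l}+\rho_0$$

is less than $1$ somewhere on $Q$. These functions are nonnegative integers at the vertices of $Q$, so each of them has a zero. Thus the zero sets of the $\Lambda_{\sigma_j}$ form a chain from $v^0$ to $v^*$ in which consecutive members meet. By (4.3), $l\ge4N+1$.

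*Proof of i).* Let $w=(u,\eta)\ne w^*$ be a vertex of $T$ with $t>0$. We need an improving edge whose other end has $t>0$. We distinguish four cases.

– *$w$ is on the cap.* The cap contains $w^*$, so it contains an improving edge at $w$. On the cap $t=\delta-2(K_2-g)$ increases with $g$.

– *$w$ is on the floor.* An improving edge within the floor suffices, by (3.5). If there is none, $w$ minimizes $\rho_0$ on the floor. We have $u\neq v^*$, since $g\ge-B$ over $v^*$. Every gate has a tight term at $w$: otherwise we could move $u$ slightly towards $v^*$ and use the slack coordinate of $\eta$ to stay on the floor. The unique edge leaving the floor keeps these terms tight, so its other end is a lift and has $t>0$. This edge is improving, because $w$ is not optimal.

– *$w$ is on neither, and some gate $i$ has several tight terms.* Here $w$ is a simple vertex of $E$. The direction of $\eta_i$ is a positive combination of the edge directions obtained by releasing these terms one at a time. So one of these edges is improving. It keeps a tight term in every gate, and therefore ends at a lift.

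– *$w$ is on neither, and each gate has one tight term.* Then $u$ is a vertex of $Q$. By (4.2) and (4.3) it is a vertex of $Z$. So $w$ lies on one of the improving paths of Theorem 3.1, all of which end at $w^*$. ∎

**Remark 4.1.** For $q=2$ the lower bounds exceed $2^{n/40}$. No problem has more than $2^n$ vertices, so the worst length of a shortest improving path to the optimum, when such a path exists, is $2^{\Theta(n)}$. In fixed dimension $k=3p+1$ the theorem gives $\Omega(n^{(k-1)/6})$, whereas for compact regions Theorem 2.1 gives $n^{O(\log k)}$.

**Remark 4.2.** On the same problems, $P_L$ has a path of length $n^{O(\log k)}$ from the image of $x^0$ to the optimum along which the objective never decreases. So the best Martos path and the best Charnes-Cooper path differ exponentially in length, and no choice of rules can restore the equivalence. For large $p$, every short Charnes-Cooper path must let $t$ leave the basis on the way.

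**Remark 4.3.** Assertion iii) also covers the Isbell-Marlow scheme when each linear subproblem is solved by primal pivots from the current vertex. Indeed these pivots keep $cx+c_0-\lambda(dx+d_0)\ge0$, where $\lambda$ is the value of $f$ at the start of the subproblem.

Cambini-Martein showed that improving pivots succeed from the vertices visited by their algorithm. The next theorem shows that the set of all vertices from which they can succeed has no polynomial-time test, unless $\mathrm P=\mathrm{PSPACE}$.

**Theorem 4.2.** Given a rational problem $P$ and a vertex $x^0$, it is PSPACE-complete to decide whether an improving path leads from $x^0$ to an optimal solution. This remains true when $P$ is nondegenerate, has a unique optimal solution, and has only one maximal improving path from $x^0$.

*Proof:* A path can be guessed one vertex at a time, so the problem is in PSPACE by Savitch's theorem.

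For hardness, fix a deterministic machine which works in polynomial space and always halts. We may assume that it has a unique accepting configuration and that halting configurations are fixed by its step function. On a given input its configurations are encoded by $m$ bits, and it halts within $2^m$ steps.

One step can be computed by a program of polynomially many assignments

$$\xi:=\operatorname{NAND}(\xi',\xi''),\qquad \xi\notin\{\xi',\xi''\},$$

numbered $0,\dots,\lambda-1$. The program first computes auxiliary bits, each once, from the configuration bits and earlier auxiliary bits. It then overwrites each configuration bit once, using auxiliary bits. Let $\xi^*$ be the memory after one pass from the accepting configuration. No single assignment changes $\xi^*$.

Take a counter whose first wheel, the *pointer*, has size $\lambda$, and which has $m+2$ further wheels of size $2$. For each bit add a wheel of size $1$, numbered before the counter, whose parent is the pointer. Its rest conditions are $\{\xi=0\}$ and $\{\xi=1\}$.

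Assignment $j$ gives the following rules for the wheel $\xi$, one for each suitable value of $(\xi',\xi'')$:

- the pointer is at $2j$, $\xi=0$ and $\operatorname{NAND}(\xi',\xi'')=1$;
- the pointer is at $2j+1$, $\xi=1$ and $\operatorname{NAND}(\xi',\xi'')=0$.

Every rule of the counter prescribes the position of the pointer, and hence refers to one assignment. Replace it by at most eight rules which also prescribe the bits of that assignment, in all the ways for which no bit rule holds.

A bit rises only when the pointer is even and falls only when it is odd, and at most one rule holds at a time. So this is a wheel system. The counter moves as before, and each revolution of the pointer executes the program once.

Let $z^0$ consist of the counter at $0$ and the initial memory. By (4.1) the pointer makes at least $2^{m+1}$ revolutions. Let $z^*$ consist of the finished counter and the memory $\xi^*$. No rule holds at $z^*$, and the run from $z^0$ ends there iff the machine accepts. Theorem 3.1, with $x^0=x(z^0)$, completes the reduction. ∎

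## § 5. Starting from an optimal level solution

Following [6], a point of $R$ is an *optimal level solution* if it maximizes the numerator among the feasible points with the same denominator. It is *basic* if it is a vertex. We first show that the phenomenon of Theorem 4.1 iii) cannot occur at such a vertex.

**Theorem 5.1.** Let $P$ have an optimal solution and dimension $k\ge2$, and let $x^0$ be a basic optimal level solution. Then there is a path of length $n^{O(\log k)}$ from $x^0$ to an optimal vertex on which $f\ge f(x^0)$.

*Proof:* We work in $P_L$, with $g=cy+c_0t$. Let $\Phi(t)$ be the maximum of $g$ for a given $t$. This function is concave and at most $L$. The images of $x^0$ and of an optimal vertex project to points $(t_0,g_0)$ and $(t_1,L)$ of its graph, with $t_0,t_1>0$.

We may assume $g_0<L$, so that $t_0\ne t_1$. Choose $\mu$ so that $\chi=g-\mu t$ takes the same value $\chi_0$ at these two points. Any feasible point with $\chi\ge\chi_0$ and with $t$ between $t_0$ and $t_1$ has $t>0$ and $g\ge g_0$. It is therefore enough to find a short path of such points.

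Suppose that $\chi$ exceeds $\chi_0$ somewhere. By concavity, every feasible point with $\chi\ge\chi_0$ has $t$ between $t_0$ and $t_1$. In particular $\chi$ is bounded above. Theorem 2.1, applied to $\chi$, joins both vertices to the same maximizing vertex through such points.

Otherwise both vertices lie in the face where $\chi$ is maximal. Apply Theorem 2.1 to $g$ on this face. There $g=\chi_0+\mu t$ with $\mu\neq0$, so $t$ stays between $t_0$ and $t_1$. ∎

The Cambini-Martein algorithm starts from an optimal level solution of least denominator. It chooses the entering variable by maximizing $\bar c_j/\bar d_j$ over $\bar d_j>0$, where $\bar c_j$ and $\bar d_j$ are the reduced costs of the numerator and the denominator. We now ask whether the same information can be used in a better way.

A *pricing rule* is told, at each vertex, the basis, the values and reduced costs of the numerator and the denominator, and which nonbasic variables generate rays. It then chooses an improving pivot or stops. It may use all its past information and random bits. It *succeeds* on reaching a vertex which is optimal, or which is the origin of an unbounded edge along which $f$ tends to $L$.

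**Theorem 5.2.** For every $p\ge2$ there is a finite family of nondegenerate problems with $n=2p+2$ variables, each having a finite unattained supremum and a unique vertex of least denominator, such that every pricing rule started from that vertex satisfies i) and ii).

i) For every $l$ there is a problem of the family on which the probability of success within $l$ pivots is at most $l/2^{p-2}$.

ii) If the rule succeeds with probability one on the whole family, then up to its success it generates, with probability one, the same vertices as the Cambini-Martein algorithm.

*Proof:* Goldfarb [10] constructed a combinatorial $p$-cube $G$ with a linear projection onto a polygon having $2^p$ vertices; see also [2]. Each side of the polygon is the image of exactly one edge of $G$.

Choose coordinates $\alpha,\beta$ in the plane, with values in $[0,1]$ on $G$, each of which separates all the vertices. Their extreme points divide the boundary of the polygon into at most four arcs. After reflections, we obtain a path $\Gamma$ of $G$ with at least $2^{p-2}$ edges, from the minimizer of $\beta$ to the maximizer of $\alpha$. Both coordinates increase along $\Gamma$, and each point of $\Gamma$ is the unique minimizer of $\beta$ for its value of $\alpha$.

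For each edge $e$ of $\Gamma$ choose an interior point $u_e$ whose value $\alpha_e$ is not taken at a vertex of $G$. Let $G_e=G\cap\{\alpha\le\alpha_e\}$. The problem $P_e$ has the region

$$\{((1+\zeta)u,\ \zeta):\ u\in G_e,\ \zeta\ge0\},$$

which is described by $2p+2$ slack variables, and the objective

$$f=\frac{(1+\zeta)(\alpha(u)+1)-3}{(1+\zeta)(1+\kappa\beta(u))}.$$

Numerator and denominator are affine on the region. Its vertices are those of $G_e$, with $\zeta=0$, and the denominator is least exactly at the first vertex of $\Gamma$. At a vertex, $f=(\alpha-2)/(1+\kappa\beta)$. Each vertex is the origin of one unbounded edge, along which $f$ increases to $(\alpha+1)/(1+\kappa\beta)$.

Take $\kappa>0$ so small that, for every $e$, both expressions order the vertices of $G_e$ having different values of $\alpha$ as $\alpha$ does. Then the rule succeeds only at $u_e$.

On the facet $\alpha=\alpha_e$ the value $f$ increases with $\beta$, so $u_e$ is the worst vertex of this facet. No improving pivot leaves the facet. Hence an improving path can reach $u_e$ only along $e$.

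At a vertex with $\alpha<\alpha_e$ the information given to the rule does not depend on $e$. Fix the random bits, and let the rule run on $G$ with this information. It traces a path $\Gamma'$ along which $\alpha$ increases. On $P_e$ it follows $\Gamma'$ until this path crosses the level $\alpha_e$. So it succeeds on $P_e$ within $l$ pivots only if $e$ is one of the first $l$ edges of $\Gamma'$. Averaging over $e$ and the random bits gives i).

Under the hypothesis of ii), $\Gamma'$ contains every edge of $\Gamma$ with probability one, and so equals $\Gamma$. Thus all such rules generate the same vertices. The Cambini-Martein algorithm is one of them, by [6]. ∎

**Remark 5.1.** Unboundedness is essential here too. The random facet rule [12], [17] is a pricing rule, and on nondegenerate problems with a compact region its expected number of pivots is subexponential in $n$.

## § 6. Concluding Remarks

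A linear fractional problem can be solved in polynomial time through $P_L$, so the results above concern methods which follow the edges of $R$. For these methods the vertices of $P_L$ with $t=0$ matter greatly. Without them the shortest monotone path can grow from quasi-polynomial to exponential length, and its very existence becomes PSPACE-complete to decide. In particular, the analogue for ratios of the monotone polynomial Hirsch conjecture is false on unbounded regions. Nothing is claimed about that conjecture for linear objectives.

The results also explain the two prescriptions of Cambini-Martein. By Theorem 4.1, a method which is to be fast from every vertex must be prepared to give up its starting value, as their initial step does. By Theorem 5.2, their entering rule cannot be avoided, on the family constructed there, by any correct pricing rule.

The bound for all rules uses a specially chosen starting vertex. From the vertex of least denominator we have proved an exponential bound only for pricing rules. We have not determined the worst length of a shortest improving path from that vertex.
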